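# Density Sketches with More Samples than Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

A density sketch is an additive summary of a dataset from which synthetic data can be drawn. We determine how large it must be if its $m$ synthetic points are to be indistinguishable, in total variation, from $m$ independent draws. Suppose the data distribution lies in a class for which an unrestricted encoder, knowing the distribution exactly, needs $B$ bits. We construct an additive sketch of $\tilde O(\sqrt{mB})$ bits. The same sketch serves every such class, and the class may be named after the data are gone. If each probability varies over the class by a factor of at most $\kappa$, then $\tilde O(\kappa B)$ bits suffice. In the worst case, every mergeable summary and every one-pass algorithm needs $\Omega(\min\{\kappa B,\sqrt{mB}\})$ bits, so the trade-off is tight up to logarithmic factors. For Hölder densities of any smoothness and dimension, additive sketches match unrestricted encoders up to logarithmic factors.

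## 1 Introduction

Most statistical procedures ask only for an independent sample from the data distribution. Suppose a summary can produce $m$ points whose joint law is within total variation $\varepsilon$ of such a sample. It can then replace the sample in every procedure, changing the probability of any outcome by at most $\varepsilon$.

Desai, Coleman and Shrivastava [1] proposed *density sketches* as replacements for data. Their sketch is additive, so it can be built in a stream and merged across devices. In most of their experiments it is more useful than a random sample of the same size. Their analysis concerns the density of one synthetic point. It leaves open how many samples an additive sketch can really hold.

Existing ways to obtain $m$ faithful samples fall into three groups.

1. Store the samples, or one perfect sampler for each [4, 6]. This is mergeable but takes at least $m$ words.
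2. Store a density estimate and sample from it. The Hellinger error must be $O(m^{-1/2})$, which is usually far more accuracy than $m$ samples could supply.
3. Use channel simulation [9, 11]. This can need far fewer bits, but the encoder needs access to the whole distribution, and its messages cannot be added.

**Our contribution:** We determine how much of the saving in the third group is available to additive sketches. Let $B$ be the optimal message length of an unrestricted encoder, which we call the *offline cost*. Table 1 lists the results. To our knowledge, earlier sampling sketches spend at least one counter on each distinct bin that they output. Here the $m$ outputs can all be distinct while the number of counters is polynomially smaller than $m$.

| Assumption on the distribution $p$ | Bits for $m$ samples | Lower bound applies to |
|---|---|---|
| Class with offline cost $B$ | $\sqrt{mB}$ | one-pass algorithms, worst class |
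| The same, with dynamic range $\kappa$ | $\min\{\kappa B,\sqrt{mB}\}$ | one-pass algorithms, worst class |
| Squared Hellinger distance at most $k/m$ from a given $q$ | $\min\{k^2,\sqrt{mk}\}$ | one-pass algorithms, worst $q$ |
| $s$-Hölder density on $[0,1]^d$ | $m^{d/(d+s)}$ | all encoders |
| The same, bounded below | $m^{d/(d+2s)}$ | all encoders |

*Table 1: Optimal sizes of additive sketches at constant error, up to logarithmic factors.*

**A universal surrogate for data.** If any encoder can compress $m$ samples from a class into $m/t$ bits, one fixed additive sketch compresses them into $\tilde O(m/\sqrt t)$ bits. The devices that collect the data need not know the class.

**Correcting a generative model.** Suppose the decoder has a model $q$ whose probabilities it can evaluate. A sketch of $\tilde O(1+m\|p-q\|_1)$ bits turns it into a source of $m$ faithful samples from $p$. If the model is too poor, the decoder detects this and declines.

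**Distributed collection.** For classes of bounded dynamic range, additivity costs only logarithmic factors. This holds however the data are split or ordered, and it allows deletions.

## 2 Background

### 2.1 Count Sketches

A count sketch [2] of range $R$ hashes the coordinates of a vector $v$ into $R$ counters with random signs. It estimates each coordinate by a median over independent repetitions.

**Fact 1.** If $\sum_i\min(1,v_i^2/\tau^2)\le R/4$ and there are $8L+1$ repetitions, then each coordinate is estimated within $\tau$, except with probability $e^{-L}$.

Indeed, in one repetition, apply a union bound to collisions with entries larger than $\tau$ in absolute value, and Chebyshev's inequality to the rest. The failure probability is at most $1/4$. Hoeffding's inequality handles the median.

### 2.2 Sampling from Linear Sketches

Monemizadeh and Woodruff [3] gave approximate $L_p$ samplers. Jayaram and Woodruff [4] made them perfect, meaning that the error is polynomially small. Later work treats sampling without replacement [5] and update time [6]. These methods take $\tilde\Theta(m)$ space for $m$ samples. Predictions and generative models have been used to shrink sketches for frequency estimation [7] and signal recovery [8]. There the output is an estimate, whose error depends on the model.

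### 2.3 Channel Simulation and Sample Coding

With shared randomness, an encoder that knows a distribution can convey a sample at a cost close to the relative entropy from a reference distribution [9]; see [12] for a survey. Coding many samples is studied in [10, 11]. Hayashi and Tan [13] study approximate sufficient statistics for parametric families. The link between such information costs and Hellinger metric entropy is classical [14, 15], and Lemma 5 below is a simple form of it.

### 2.4 Tools Used in the Construction

Count sketches on nested random subsets go back to Indyk and Woodruff [16]. Deciding a random comparison through shrinking upper and lower bounds is familiar from Bernoulli factories [17, 18]. Selecting among shared proposals by rejection is the method of [9]. Our model test is the cosine estimator of [19], applied to a Lévy process as in Pettie and Wang [20]. The new steps are Lemmas 2–4, which carry out shrinking and rejection for all $m$ samples at once from a fixed linear sketch.

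## 3 Sampling Sketches

### 3.1 Notation

The data fall into bins $1,\dots,N$, with counts $x\in\mathbb Z_{\ge0}^N$. Write $n=\sum_i x_i\ge1$, and call $p=x/n$ the histogram. The notation $\tilde O$ hides powers of $\log(Nmn/\varepsilon)$, and always $\varepsilon\le1/4$.

An **additive sketch** is $Ax$, where $A$ is a random integer matrix drawn independently of the data. The randomness behind $A$ is shared with the decoder and is not counted in the size. Our lower bounds allow the same resource, and Section 5.2 shows that it is needed.

A summary **yields $m$ samples with error $\varepsilon$** if the law of the decoder's output, over all randomness, is within total variation $\varepsilon$ of $p^{\otimes m}$.

For a class $\mathcal F$ of distributions, the **offline cost** $B(\mathcal F,m)$ is the least integer $B\ge1$ such that some $B$-bit summary yields $m$ samples with error $1/4$ for all $p\in\mathcal F$. Its encoder is given $p$ and has unlimited resources. The **dynamic range** $\kappa(\mathcal F)\in[1,\infty]$ is the supremum of $p_i/p_i'$ over $p,p'\in\mathcal F$ and all $i$, with $0/0=1$.

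Let $d_H^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. A **floor** is a vector $\mu\ge0$ with $\|\mu\|_1\le1$. Define

$$D_\mu(p,q)=\sum_i\Big(\sqrt{\mu_i^2+(p_i-q_i)^2}-\mu_i\Big).$$

Thus $D_\mu(p,q)\le D_0(p,q)=\|p-q\|_1\le2$. For $\Delta\ge0$,

$$\frac{\min(\Delta,\Delta^2/\mu_i)}{1+\sqrt2}\ \le\ \sqrt{\mu_i^2+\Delta^2}-\mu_i\ \le\ \min\Big(\Delta,\frac{\Delta^2}{2\mu_i}\Big),\tag{1}$$

where such minima equal $\Delta$ when $\mu_i=0$.

The sketch has two parameters, a floor $\mu$ and an integer $1\le k\le2m$. With $C_0$ a large absolute constant, set

$$L=\lceil C_0\ln(2Nm/\varepsilon)\rceil,\qquad \lambda=2m+8L,\qquad K=2k+16L,$$

$$y=\lambda p,\qquad \nu=\lambda\mu,\qquad w_j=6\lambda2^{-j}.$$

Let $j(i)$ be the least $j\le2L$ with $w_j\le\nu_i$, or $2L$ if there is none. Put $\omega_i=w_{j(i)}$. Then $j(i)\ge1$ and

$$w_j>\nu_i/2\qquad\text{for }1\le j\le j(i).\tag{2}$$

### 3.2 Constructing the Sketch

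**Intuition:** Give each bin a unit-rate Poisson process of *marks* on a line, and keep the marks in $[0,y_i]$. The bins of the kept marks, in random order, are independent draws from $p$. If we could query the data repeatedly, we would enclose $y_i$ in a window and halve the window as long as it contained a mark. A mark that falls outside is decided. Few bins need narrow windows, so at each width a small count sketch of the residual $p-q$ would suffice.

The sketch, however, must be fixed before the data arrive. The key is that a mark stays in the new window with probability exactly $1/2$, wherever that window is placed. So we toss these coins first, sketch the bins they select, and choose the positions of the marks only when decoding.

A floor lets us stop halving early. This may leave order $m$ marks undecided. Each must be kept with an unknown probability that is affine in $p$ and close to a known guess. We cannot afford to learn these probabilities. But a standard Gaussian vector $G$, accepted with probability proportional to $e^{\langle G,v\rangle}$, becomes a Gaussian vector with mean $v$, and $\langle G,v\rangle$ is a single counter. The coefficients of the sketch thus supply a noisy copy of the whole vector $v$, which is enough to make the decisions.

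**Algorithm 1: Drawing the sketch.** All random choices are independent. One counter stores $n$. The others are as follows.

1. *Test table.* Draw $200(k+L)$ vectors $\xi$ with independent entries $\xi_i=\sqrt{T_i}\,Z_i$. Here $Z_i$ is standard Gaussian, and $T_i$ is the time at which a Brownian motion with drift $\nu_i$ first reaches $1/K$. Store each $\langle\xi,x\rangle$.
2. *Marks.* Give each bin $i$ a $\mathrm{Poisson}(w_0)$ number of marks. At levels $j=1,\dots,j(i)$, kill each of its living marks with probability $1/2$. Let $U_j$ be the set of bins in which some mark tosses a coin at level $j$. Marks that are never killed are *survivors*. Write $i(a)$ for the bin of mark $a$.
3. *Level tables.* For $1\le j\le2L$, store a count sketch of $x$ restricted to $U_j$, with range $6000K$ and $8L+1$ repetitions.
4. *Gaussian table.* Hash the survivors uniformly into $\lceil21K/L\rceil$ buckets. For each bucket, draw $450L^3$ groups of $6L$ standard Gaussian vectors $G$, indexed by the survivors in that bucket. For each $G$, store $\sum_aG_a\,x_{i(a)}/\omega_{i(a)}$.

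There are $O(KL^3)$ counters, all linear in $x$. Appendix A.5 rounds the coefficients to integers.

### 3.3 Choosing a Model

The decoder is given a nonempty list $\mathcal Q$ of at most $e^k$ distributions.

**Algorithm 2: Choosing $q$.** The score of $q\in\mathcal Q$ is the average of $\cos\langle\xi,y-\lambda q\rangle$ over the test table. If all scores are below $1/4$, decline. Otherwise return a $q$ of largest score, and write $\theta=y-\lambda q$.

By linearity, the decoder can convert each level table into a count sketch of $\theta$ restricted to $U_j$.

### 3.4 Sampling from the Sketch

**Algorithm 3: Drawing $m$ samples.**

1. *Windows.* Set $c_{i,0}=0$. For $j=1,\dots,2L$ and $i\in U_j$, obtain an estimate $\hat\theta_{i,j}$ of $\theta_i$ from level table $j$. Let $c_{i,j}$ be the point of $[c_{i,j-1}-w_j/2,\ c_{i,j-1}+w_j/2]$ nearest to $\lambda q_i+\hat\theta_{i,j}$. The windows $I_{i,j}=[c_{i,j}-w_j/2,\ c_{i,j}+w_j/2)$ are then nested.
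2. *Killed marks.* Place each mark of bin $i$ killed at level $j$ uniformly in $I_{i,j-1}\setminus I_{i,j}$. Keep it if its position is nonnegative and to the left of $I_{i,j}$.
3. *Survivors.* For a survivor $a$ in bin $i$, define the unknown number
$$t_a=\tfrac12+(y_i-c_{i,j(i)})/\omega_i.$$
Let $\hat t_a$ be the same expression with $\lambda q_i$ in place of $y_i$, clipped to $[1/3,2/3]$. In each bucket put $v=(t-\hat t)/(5L)$. The Gaussian table determines every $\langle G,v\rangle$.
   - In each group, accept each $G$ with probability $\min(1,e^{\langle G,v\rangle-1})$, and select the first accepted vector.
   - Let $\bar G$ be the average of the vectors selected in the bucket. Keep $a$ with probability $\hat t_a+5L\bar G_a$, clipped to $[0,1]$.
4. *Output.* Shuffle the kept marks and output the bins of the first $m$.

If a group has no accepted vector, or fewer than $m$ marks are kept, output an arbitrary tuple.

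## 4 Analysis

We state the main theorem first, followed by the results from which it is assembled. All proofs are in Appendix A.

**Theorem 1 (Main Theorem).**

**(a)** Let $\mathcal F$ be any class of distributions on $N$ bins, with $B=B(\mathcal F,m)$ and $\kappa=\kappa(\mathcal F)$. There is an additive sketch of

$$\tilde O\big(\min\{\kappa B,\ \sqrt{mB}\}\big)$$

bits that yields $m$ samples with error $\varepsilon$ for every dataset whose histogram lies in $\mathcal F$. The matrix attaining $\tilde O(\sqrt{mB})$ depends only on $N,m,B,\varepsilon$.

**(b)** Let $m\ge2$, $\kappa\in[3,\infty]$ and $1200\log_2m\le B\le m$. There is a class $\mathcal F$ of histograms, with $N,n\le m$, $\kappa(\mathcal F)\le\kappa$ and $B(\mathcal F,m)\le B$, for which every one-pass algorithm and every mergeable summary needs

$$\Omega\big(\min\{\kappa B,\ \sqrt{mB}\}\big)$$

bits to yield $m$ samples with error $1/4$. This holds even without deletions, and even if the algorithm knows $\mathcal F$.

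**Interpretation:** Up to logarithmic factors, the worst-case price of mergeability is the dynamic range, capped at $\sqrt{m/B}$. For unrestricted classes, neither nonlinear merging nor advance knowledge of the class improves on the universal sketch.

The upper bound comes from a guarantee for individual datasets. Put

$$\beta=\lambda\sum_{i:\,p_i<\mu_i}\mu_i,$$

which vanishes when $p\ge\mu$.

**Theorem 2 (Model to samples).** The sketch can be implemented with $O((k+L)L^3)$ counters of $O(L+\log n)$ bits each. Fix a dataset and a list $\mathcal Q$ of at most $e^k$ distributions, independently of the sketch's randomness.

**(a)** If $mD_\mu(p,q)\le k$ for some $q\in\mathcal Q$, the sketch yields $m$ samples with error $\varepsilon+\beta$.

**(b)** For any such list, good or bad, let $\pi$ be the probability of declining. The output law is within $\varepsilon+\beta$ of $\pi\,\delta_{\rm decline}+(1-\pi)\,p^{\otimes m}$.

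Decoding takes $\mathrm{poly}(N,m,L,|\mathcal Q|)$ arithmetic operations and random draws.

**Interpretation:** The quality of the model determines the size of the sketch, and it does not bias the samples. With no floor, the cost is linear in the model's error. With a floor, it is quadratic in small errors. For $k=2m$, any single model satisfies (a), so larger values of $k$ are never needed.

Theorem 2 follows from four lemmas. Call a quantity *negligible* if it is at most $(NmL)^Ce^{-L}$, for an absolute constant $C$ independent of $C_0$.

**Lemma 1 (List to model).** Except with probability $2e^{-L}$, both of the following hold, even if the scores are perturbed by at most $0.01$. If some $q\in\mathcal Q$ has $mD_\mu(p,q)\le k$, then Algorithm 2 does not decline. If Algorithm 2 returns a model, then

$$\sum_i\min(|\theta_i|,\theta_i^2/\nu_i)\le5K.\tag{3}$$

**Lemma 2 (Model to windows).** Fix $q$ satisfying (3). Except with probability $\beta$ plus a negligible term:

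- (i) $|y_i-c_{i,j}|\le w_j/6$ for all $j$ and all $i\in U_j$.
- (ii) The last window of every bin with a survivor lies in $[0,\infty)$.
- (iii) There are at most $5\lambda$ survivors, every $t_a$ lies in $[1/3,2/3]$, and $\|t-\hat t\|_2^2\le21K$.

**Lemma 3 (Windows to Poisson processes).** Fix any $p$ and $q$. Place the killed marks as in Algorithm 3, and place each survivor independently and uniformly in the last window of its bin. The positions in the $N$ bins then form independent unit-rate Poisson processes on $[-3\lambda,3\lambda)$.

**Lemma 4 (Counters to coins).** Fix the survivors and vectors $t,\hat t$ satisfying Lemma 2(iii). The joint law of the decisions in step 3 of Algorithm 3 is within negligible total variation of $\bigotimes_a\mathrm{Bernoulli}(t_a)$.

**Interpretation:** Hash collisions make the windows of different bins dependent. Lemma 3 shows that none of this dependence reaches the marks. Lemma 4 produces up to $5\lambda$ independent coins with unknown biases from $\tilde O(K)$ counters.

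The next lemma supplies the list. It holds on any sample space.

**Lemma 5 (Offline cost to list).** If $B=B(\mathcal F,m)$, every subset of $\mathcal F$ with pairwise $d_H^2>10B/m$ has fewer than $2^{B+2}$ elements.

We also settle the case of one prediction known in advance.

**Theorem 3 (Sampling with a prediction).** Fix a distribution $q$ and $1\le k\le m$. An additive sketch of $\tilde O(\min\{k^2/\varepsilon,\sqrt{mk}\})$ bits yields $m$ samples with error $\varepsilon$ whenever $m\,d_H^2(p,q)\le k$. If also $p\ge q/2$, then $\tilde O(k)$ bits suffice. Without that condition, for $k\ge1200$ there is a $q$ for which every one-pass algorithm with error $1/4$ needs $\Omega(\min\{k^2,\sqrt{mk}\})$ bits.

**Interpretation:** The expensive bins are those that hold much less mass than predicted. In the lower bound, a single such bin causes the entire gap.

## 5 Discussion

### 5.1 Curse of Dimensionality

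We return to the setting of [1]. The data are independent draws from a density $f$ on $[0,1]^d$, the bins are the cubes of a grid, and each output is a uniform point in a sampled cube.

Fix $s>0$, $d\ge1$ and a sufficiently large $\Lambda$. Let $\mathcal H$ be the set of densities whose Hölder norm of order $s$ is at most $\Lambda$. Let $\mathcal H_+$ consist of those with $f\ge1/2$. Constants may now depend on $s,d,\Lambda$.

**Theorem 4 (Smooth densities).** There is a constant $C$ such that, from $n\ge(m/\varepsilon)^C$ data points, an additive sketch produces $m$ points within total variation $\varepsilon$ of $f^{\otimes m}$ using

$$\tilde O\big(m^{d/(d+s)}\big)\ \text{bits on }\mathcal H,\qquad \tilde O\big(m^{d/(d+2s)}\big)\ \text{bits on }\mathcal H_+.$$

Every encoder, even one that knows $f$, needs $\Omega(m^{d/(d+s)})$ and $\Omega(m^{d/(d+2s)})$ bits respectively. For $s\le1$, decoding takes $\mathrm{poly}(m/\varepsilon)$ operations.

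The two exponents come from the classical Hellinger entropies of these classes [15, 23]. The new statement is that additive sketches attain them.

For Lipschitz densities, a histogram needs cubes of width $O(m^{-1/2})$ to give $m$ faithful samples. Storing all of them takes more space than the samples once $d>2$. The sketch above is sublinear in $m$ in every fixed dimension, although its advantage shrinks as $d$ grows.

### 5.2 Shared Randomness and Other Limits

As with perfect samplers, the guarantee averages over the sketch's randomness. It applies to procedures that see the synthetic points but not the matrix. Decoding the same sketch twice does not give independent batches.

A long shared random string is unavoidable for a statistical guarantee of this kind.

**Proposition 1.** For all large $m$ there is a class on $O(m^3)$ bins for which Theorem 2 needs only $\mathrm{polylog}(m)$ counters at constant error. In any scheme with error $1/4$ for this class, the summary and the shared random string together have more than $m$ bits.

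The string does not depend on the data. When encoding and decoding take polynomial time, it can be expanded from a short key by a cryptographic generator. The guarantee then holds against polynomial-time procedures.

Our constants and logarithmic factors are large. The results are asymptotic, and we report no experiments.

## 6 Conclusion

An additive sketch can hold polynomially more independent samples than it has counters. Up to logarithmic factors, its optimal worst-case size is $\min\{\kappa B,\sqrt{mB}\}$, and the second bound is attained without knowing the model. For smooth densities, a summary that can be streamed and merged is nearly as small as any summary can be.

## Appendix A

We use one tail bound repeatedly. Let $Z$ be a sum of independent $[0,1]$-valued variables, or a combination of independent Poisson variables with coefficients in $[0,1]$. If $\mathbb EZ\le M$, then $\mathbb Ee^Z\le e^{(e-1)M}$, and so

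$$\Pr(Z>2M+L)\le e^{-L}.\tag{4}$$

### A.1 Lemma 1: List to Model

The hitting time $T_i$ has Laplace transform $\mathbb Ee^{-uT_i}=\exp\big(-(\sqrt{\nu_i^2+2u}-\nu_i)/K\big)$. Taking $u=(y_i-\lambda q_i)^2/2$ and multiplying over $i$ gives

$$\mathbb E\cos\langle\xi,y-\lambda q\rangle=\exp\big(-\lambda D_\mu(p,q)/K\big).$$

By Hoeffding's inequality, a score differs from its mean by more than $0.1$ with probability at most $2e^{-k-L}$. So, except with probability $2e^{-L}$, all perturbed scores are within $0.11$ of these means.

If $mD_\mu\le k$, then $\lambda D_\mu\le2k+16L=K$, since $D_\mu\le2$. The score is then at least $e^{-1}-0.11>1/4$.

Conversely, a score of at least $1/4$ implies a mean of at least $0.14>e^{-2}$. Hence $\lambda D_\mu\le2K$. By (1), the sum in (3) is at most $2(1+\sqrt2)K\le5K$. ∎

### A.2 Lemma 2: Model to Windows

**Part (i).** Fix a level $j$. The events $i\in U_j$ are independent across bins. Each has probability at most $w_{j-1}=2w_j$, and probability zero if $j>j(i)$. Consider

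$$Z_j=\sum_{i\in U_j}\min(1,36\theta_i^2/w_j^2).$$

For $j\le j(i)$, the expected contribution of bin $i$ is at most

$$\min(2w_j,\ 72\theta_i^2/w_j)\le\min(12|\theta_i|,\ 144\theta_i^2/\nu_i).$$

The first bound on the right is the geometric mean of the two terms on the left, and the second uses (2). By (3), $\mathbb EZ_j\le720K$. By (4), $Z_j\le1500K$ except with probability $e^{-L}$.

The hash functions of table $j$ are independent of $U_j$. Apply Fact 1 with $\tau=w_j/6$ and take a union bound over bins and levels. Except with negligible probability,

$$|\lambda q_i+\hat\theta_{i,j}-y_i|\le w_j/6\qquad\text{for all }j\text{ and }i\in U_j.$$

Now induct on $j$. Initially $|y_i-c_{i,0}|\le\lambda=w_0/6$. If $|y_i-c_{i,j-1}|\le w_{j-1}/6=w_j/3$, the new estimate lies within $w_j/2$ of $c_{i,j-1}$. It therefore equals $c_{i,j}$, which proves (i).

**Part (ii).** Bin $i$ has a $\mathrm{Poisson}(\omega_i)$ number of survivors. If $\omega_i>y_i$, then either $p_i<\mu_i$ and $\omega_i\le\nu_i$, or $\omega_i=w_{2L}$. The expected number of survivors in all such bins is thus at most $\beta+Nw_{2L}$, and $Nw_{2L}$ is negligible.

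In any other bin with a survivor, the last window contains $y_i$ by (i) and has length at most $y_i$. It therefore lies in $[0,\infty)$.

**Part (iii).** The expected number of survivors is at most $\lambda+Nw_{2L}\le2\lambda$. By (4), there are at most $5\lambda$, except with probability $e^{-L}$.

Part (i) gives $t_a\in[1/3,2/3]$. Clipping a guess to this interval cannot increase its error, so $|t_a-\hat t_a|\le\min(1,|\theta_i|/\omega_i)$ for $i=i(a)$. By (2) and (3),

$$\mathbb E\sum_a\min\big(1,\theta_{i(a)}^2/\omega_{i(a)}^2\big)=\sum_i\min(\omega_i,\theta_i^2/\omega_i)\le\sum_i\min(|\theta_i|,2\theta_i^2/\nu_i)\le10K.$$

By (4), the sum is at most $20K+L\le21K$, except with probability $e^{-L}$. ∎

### A.3 Lemma 3: Windows to Poisson Processes

Condition on the hash functions of the level tables and on the initial number of marks in each bin. For $0\le j\le2L$, define a configuration $\Pi_j$ by placing the marks independently, given the coins, as follows.

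- A mark of bin $i$ killed at a level $l\le j$ is uniform in $I_{i,l-1}\setminus I_{i,l}$.
- Every other mark of bin $i$ is uniform in $I_{i,\min(j,j(i))}$.

The sets $U_1,\dots,U_j$ are determined by the coins of levels strictly below $j$. Hence so are all windows up to and including level $j$.

Condition on those coins. A mark that tosses no coin at level $j$ is placed in the same way in $\Pi_{j-1}$ and $\Pi_j$. A mark that does toss one is placed, in $\Pi_j$, uniformly in $I_{i,j}$ or uniformly in $I_{i,j-1}\setminus I_{i,j}$, each with probability $1/2$. Both sets have measure $w_j$, so the mark is uniform in $I_{i,j-1}$. The coins of level $j$ are independent. Therefore $\Pi_j$ and $\Pi_{j-1}$ have the same joint law.

It follows that $\Pi_{2L}$ has the law of $\Pi_0$, in which all marks are independent and uniform on $[-3\lambda,3\lambda)$. The numbers of marks are independent $\mathrm{Poisson}(6\lambda)$ variables, which proves the lemma. ∎

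### A.4 Lemma 4: Counters to Coins

The sum of $(t_a-\hat t_a)^2$ over one bucket has mean at most $L$. By (4), it is at most $3L$ in every bucket, except with negligible probability. Fix such a hashing. In each bucket,

$$\sigma^2:=\|v\|_2^2\le\frac{3}{25L}\le\frac1{8L}.$$

Since $\langle G,v\rangle\ge0$ with probability at least $1/2$, each vector is accepted with probability at least $1/(2e)>1/6$. A group thus has no accepted vector with probability at most $e^{-L}$.

Let $\phi$ be the standard Gaussian density. The selected vector has density proportional to

$$\phi(g)\min(1,e^{\langle g,v\rangle-1})\ \propto\ \phi(g-v)\min(1,e^{1-\langle g,v\rangle}).$$

The right side integrates to at most one. After normalization it is therefore at least $\phi(g-v)$ wherever $\langle g,v\rangle\le1$. Its total variation distance from $\mathcal N(v,I)$ is consequently at most

$$\Pr\big(\mathcal N(\sigma^2,\sigma^2)>1\big)\le\exp\Big(-\frac{(1-\sigma^2)^2}{2\sigma^2}\Big)\le e^{-L}.$$

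(If $v=0$, the distance is zero.) The groups are independent. At a negligible total cost, we may replace all selected vectors by independent vectors with exactly these Gaussian laws.

The numbers $\hat t_a+5L\bar G_a$ are now independent Gaussians with means $t_a$ and variance $25L^2/(450L^3)=1/(18L)$. The decisions are therefore independent. Since $t_a\in[1/3,2/3]$, clipping to $[0,1]$ changes each mean by at most

$$\int_{1/3}^\infty2e^{-9Lu^2}\,du\le e^{-L}.$$

Summing over at most $5\lambda$ survivors completes the proof. ∎

### A.5 Theorem 2: Model to Samples

Condition on the test table, and suppose that Algorithm 2 returns a model satisfying (3). The remaining randomness is independent of this table.

Place all marks as in Lemma 3, and let $W_i$ count the marks of bin $i$ in $[0,y_i]$. The $W_i$ are independent $\mathrm{Poisson}(\lambda p_i)$ variables. A shuffled list with $W_i$ copies of each $i$ is a sequence of independent draws from $p$, of independent $\mathrm{Poisson}(\lambda)$ length. That length is below $m$ with probability at most $e^{-\lambda/8}\le e^{-L}$.

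We compare this ideal list with the decoder's list. Condition on the marks, their coins, the level tables and the positions of the killed marks. Suppose the conclusions of Lemma 2 hold.

- By (i), every window of bin $i$ contains $y_i$. The decoder therefore keeps a killed mark exactly when it lies in $[0,y_i]$.
- By (i) and (ii), the ideal list includes the survivors independently, with probabilities $t_a$.
- By (iii) and Lemma 4, the decoder's decisions on the survivors have this law, up to negligible error.

The output is thus within $\beta$ plus a negligible term of $p^{\otimes m}$. Averaging over the test table and using Lemma 1 gives (a) and (b) for real coefficients, with a negligible term in place of $\varepsilon$.

**Finite precision.** Removing the drift can only increase $T_i$, so $|\xi_i|$ is stochastically dominated by the absolute value of a Cauchy variable of scale $1/K$. Each matrix entry in the Gaussian table has expected absolute value at most one, since bin $i$ has $\omega_i$ survivors on average. Except with negligible probability, all entries are therefore at most $e^L$ in absolute value.

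Truncate the entries at this bound and round them to multiples of $2^{-2L}$. Scaling gives integers of $O(L)$ bits. The level tables are unaffected. When no entry is truncated, each inner product of a row with $y$ changes by at most $\lambda e^{-L}\le0.01$.

Lemma 1 tolerates this change in the scores. The acceptance probabilities are $1$-Lipschitz in these inner products, so all acceptance decisions can be coupled with negligible error.

Finally, choose $C_0$ so that the negligible terms sum to at most $\varepsilon$. The bounds on size and operations follow directly from the algorithms. ∎

### A.6 Lemma 5: Offline Cost to List

Suppose there are $2^{B+2}$ such distributions. Given $m$ draws from one of them, $p$, another one $q$ has at least as large a likelihood with probability at most

$$\big(1-d_H^2(p,q)/2\big)^m\le e^{-5B}.$$

Maximum likelihood therefore errs with probability at most $2^{B+2}e^{-5B}<1/4$. Applied to the decoder's output, it identifies $p$ with probability greater than $1/2$.

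However, a $B$-bit message identifies a uniformly chosen one of $2^{B+2}$ alternatives with probability at most $1/4$. This follows by fixing all randomness of the encoder and decoder. We have a contradiction. ∎

### A.7 The Hard Class

Let $m\ge1200$ and $n=\lfloor m/96\rfloor$, so that $96\le m/n\le192$. Take positive integers $b,r$ with $6br^2\le n$, and put $M=br$. The bins are $0,\dots,M$. For $z\in\{0,1\}^M$ and $a\in\{1,\dots,M\}$, set

$$x_i=1+z_i+r\,\mathbf 1\{i\ne a\}\quad(1\le i\le M),\qquad x_0=n-\sum_{i\ge1}x_i.$$

Since $M(r+2)\le3br^2$, we have $x_0\ge n/2$. Let $\mathcal F_{b,r}$ be the class of these histograms. Its dynamic range is at most $r+2$. Write $|z|=\sum_iz_i$.

**Claim 1.** Every one-pass algorithm or mergeable summary with error $1/4$ on $\mathcal F_{b,r}$ needs $\Omega(br)$ bits.

*Proof.* We use the lower bound for Index [21]. Alice holds $z\in\{0,1\}^M$ and Bob holds $a$. Any single message from Alice that lets Bob find $z_a$ with probability $2/3$ has $\Omega(M)$ bits, even with shared randomness.

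Alice inserts $1+z_i$ points into each bin $i\ge1$, and $M-|z|$ points into bin $0$. She sends her memory state or summary. Bob adds $r$ points to each bin outside $\{0,a\}$, and $n-2M-r(M-1)$ points to bin $0$. The combined dataset is $x$.

Among $m$ true draws, the count of bin $a$ has mean $(1+z_a)m/n$ and variance at most $2m/n$. Comparing it with $3m/(2n)$ finds $z_a$, except with probability $8n/m\le1/12$, by Chebyshev's inequality. On the decoded sample, Bob errs with probability at most $1/12+1/4=1/3$. ∎

**Claim 2.** $B(\mathcal F_{b,r},m)\le600(b+\log_2m)$.

*Proof.* The encoder sends $a$ and $|z|$. These determine the distribution $q$ obtained by replacing every $z_i$ with $|z|/M$. We have

$$\chi^2(p\|q)=\sum_i\frac{(p_i-q_i)^2}{q_i}\le\frac{1+M/r}{n}\le\frac{2b}{n}.$$

Under $p^{\otimes m}$, the ratio $\rho=p^{\otimes m}/q^{\otimes m}$ has mean $(1+\chi^2)^m\le e^{384b}$. It therefore exceeds $\Gamma=8e^{384b}$ with probability at most $1/8$.

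The encoder examines $\lceil3\Gamma\rceil$ shared proposals from $q^{\otimes m}$ and accepts each with probability $\min(1,\rho/\Gamma)$. It sends the index of the first accepted proposal, or any index if there is none.

An accepted proposal has law proportional to $\min(p^{\otimes m},\Gamma q^{\otimes m})$, and this law is within $1/8$ of $p^{\otimes m}$. Each proposal is accepted with probability at least $7/(8\Gamma)$, so all are rejected with probability at most $e^{-21/8}<1/8$. The total length is at most $560b+2\log_2m+1$. ∎

### A.8 Theorem 3: Sampling with a Prediction

**Upper bounds.** Take $\mathcal Q=\{q\}$. By Cauchy–Schwarz, $\|p-q\|_1\le2d_H(p,q)$. With $\mu=0$ this gives $mD_\mu\le2\sqrt{mk}$, and Theorem 2 applies.

Next take $\mu=\gamma q$ with $0<\gamma\le1$. If $p_i\le4q_i$, then $(p_i-q_i)^2\le9q_i(\sqrt{p_i}-\sqrt{q_i})^2$. Otherwise $|p_i-q_i|\le3(\sqrt{p_i}-\sqrt{q_i})^2$. By (1),

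$$mD_\mu(p,q)\le5k/\gamma.$$

When $p\ge q/2$, choose $\gamma=1/2$, so that $\beta=0$.

In general, choose $\gamma=\varepsilon/(8k+64L)\le1/4$. A bin with $p_i<\gamma q_i$ contributes at least $q_i/4$ to $d_H^2$. Since also $d_H^2\le2$,

$$\beta\le4\gamma\lambda\,d_H^2(p,q)\le4\gamma(2k+16L)=\varepsilon.$$

Theorem 2 gives size $\tilde O(k^2/\varepsilon)$ and error $2\varepsilon$. Rescale $\varepsilon$.

**Lower bound.** In the setting of A.7, let $q_i=(1+r)/n$ for $i\ge1$, and put the remaining mass in bin $0$. For $p\in\mathcal F_{b,r}$, the contributions to $n\,d_H^2(p,q)$ are:

- at most $M/r=b$ from the bins outside $\{0,a\}$;
- at most $r+1$ from bin $a$;
- at most $2(r-|z|)^2/n\le2M^2/n\le b/3$ from bin $0$.

Hence $m\,d_H^2\le384(b+r)$. Take

$$b=\lfloor k/1200\rfloor,\qquad r=\Big\lfloor\min\big\{b,\sqrt{n/(6b)}\big\}\Big\rfloor.$$

Then $r\ge1$, because $k\le m\le192n$, and $m\,d_H^2\le k$. Claim 1 gives the bound $\Omega(br)=\Omega(\min\{k^2,\sqrt{mk}\})$. ∎

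### A.9 Theorem 4: Smooth Densities

**Upper bounds.** Choose a grid of $N=(m/\varepsilon)^{O(1)}$ cubes such that averaging over cubes changes every $f\in\mathcal H$ by at most $\varepsilon/m$ in $L_1$. Let $p^*$ be the vector of bin probabilities of $f$.

By [22], $\mathcal H$ has a $\delta$-net in the supremum norm with $\exp(O(\delta^{-d/s}))$ members, which may be taken in $\mathcal H$. Bin these members to form $\mathcal Q$. Some $q\in\mathcal Q$ has $|p_i^*-q_i|\le\delta/N$ for all $i$.

- For $\mathcal H$, take $\mu=0$ and $\delta=m^{-s/(d+s)}$. Then $D_\mu(p^*,q)\le\delta$.
- For $\mathcal H_+$, take $\mu_i=1/(4N)$ and $\delta=m^{-s/(d+2s)}$. Then $D_\mu(p^*,q)\le2\delta^2$ by (1).

In both cases $\ln|\mathcal Q|+mD_\mu(p^*,q)+1=O(\delta^{-d/s})$, which is the claimed size. Choose $k$ to be this quantity, rounded up.

Let $p$ be the data histogram and $\eta=\|p-p^*\|_1$. Then $\mathbb E\eta\le\sqrt{N/n}\le\varepsilon/\lambda$ once $n\ge N\lambda^2/\varepsilon^2$. The sampling error enters in three places.

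- Each term of $D_\mu$ is $1$-Lipschitz in $p_i$. So the hypothesis of Theorem 2(a) holds unless $m\eta>1$, which has probability at most $\varepsilon$.
- Since $p^*\ge2\mu$, we have $\beta\le\lambda\eta$.
- The distance between $p^{\otimes m}$ and $(p^*)^{\otimes m}$ is at most $m\eta$.

Averaging over the data gives total error $O(\varepsilon)$. Rescale $\varepsilon$.

For $s\le1$, also store the exact counts on a coarse grid of $\Theta(\delta^{-d/s})$ cubes, and let the fine grid refine it. Use the coarse histogram, spread uniformly within its cubes, as the only model. It is independent of the sketch's randomness. It is within $\eta$ in $\ell_1$ of the coarse average of $p^*$, which differs from $p^*$ by $O(\delta/N)$ in each bin. The same proof applies with $|\mathcal Q|=1$.

**Lower bounds.** Choose $M\asymp h^{-d}$ pairs of cubes of side $h$, all disjoint, in one half of $[0,1]^d$. In one cube of each pair, put a rescaled copy of a fixed smooth nonnegative bump, with height $h^s$. By the Gilbert–Varshamov bound, there are $e^{\Omega(M)}$ such choices, any two of which differ in $\Omega(M)$ pairs.

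For $\mathcal H_+$, complete the mass with a constant background. The pairwise squared Hellinger distances are $\Omega(h^{2s})$. For $\mathcal H$, complete it with a multiple of a fixed smooth density supported in the other half. The squared distances are then $\Omega(h^s)$.

Lemma 5 gives $B=\Omega(\min\{h^{-d},mh^{2s}\})$ and $B=\Omega(\min\{h^{-d},mh^s\})$ respectively. Balancing the two terms proves the bounds. ∎

### A.10 Proposition 1: Shared Randomness

Let $N=Cm^3$ for a large constant $C$. Let $\mathcal F$ consist of the uniform distributions on sets of at least $(1-8/m)N$ bins. Each is within $16/m$ in $\ell_1$ of the uniform distribution on all bins. So Theorem 2 applies with $\mu=0$ and $k=16$.

Suppose the summary and the shared string together have at most $m$ bits. The output law is then a mixture of at most $2^m$ fixed laws $P_c$. Call a bin *light* for $c$ if it appears in the output with $P_c$-probability below $1/(100m^2)$. At most $100m^3$ bins are not light.

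Let $E$ be the set of $m$-tuples that contain, for every $c$, at least $m/2$ distinct bins light for $c$. For all $p\in\mathcal F$,

$$p^{\otimes m}(E)\ge1-m^2/N-4^m(200m^3/N)^{m/2}\ge3/4.$$

Delete each bin independently with probability $4/m$. Let $Z_c$ be the $P_c$-probability that the output lies in $E$ and contains no deleted bin light for $c$. Then $\mathbb EZ_c\le e^{-2}$.

Changing the status of a light bin changes $Z_c$ by at most its probability of appearing. The squares of these probabilities sum to at most $1/(100m)$. McDiarmid's inequality gives $\Pr(Z_c>1/3)\le e^{-7m}$.

With probability at least $1/2$, at most $8N/m$ bins are deleted. So some such deletion has $Z_c\le1/3$ for all $c$. Let $p$ be uniform on the remaining bins. The event of lying in $E$ and avoiding the deleted bins has probability at least $3/4$ under $p^{\otimes m}$, and at most $1/3$ for the decoder. The error exceeds $1/4$. ∎

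### A.11 Theorem 1: Combining the Results

**Part (a).** Take a maximal subset $\mathcal Q\subseteq\mathcal F$ with pairwise $d_H^2>10B/m$. By Lemma 5, $|\mathcal Q|<2^{B+2}\le e^{3B}$. By maximality, each $p\in\mathcal F$ has some $q\in\mathcal Q$ with $d_H^2(p,q)\le10B/m$.

With $\mu=0$,

$$mD_0(p,q)\le2m\,d_H(p,q)\le7\sqrt{mB}.$$

Apply Theorem 2 with $k=\lceil7\sqrt{mB}\rceil$. The matrix does not depend on $\mathcal Q$.

If $\kappa<\infty$, we may instead take $\mu_i=\inf_{p\in\mathcal F}p_i$. Then $\mu\le p,q\le\kappa\mu$, so $\beta=0$ and

$$(p_i-q_i)^2\le4\kappa\mu_i(\sqrt{p_i}-\sqrt{q_i})^2.$$

By (1), $mD_\mu(p,q)\le2\kappa m\,d_H^2(p,q)\le20\kappa B$. Apply Theorem 2 with $k=\lceil20\kappa B\rceil$.

In either case, if $k\le2m$ then $k\ge3B$, so the list is short enough. If $k>2m$, use $k=2m$ and a single model. Choose the smaller of the two sketches.

**Part (b).** Use $\mathcal F_{b,r}$ with

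$$b=\lfloor B/1200\rfloor,\qquad r=\Big\lfloor\min\big\{\kappa-2,\sqrt{n/(6b)}\big\}\Big\rfloor.$$

Both are positive, because $\kappa\ge3$ and $1200\le B\le m\le192n$. The dynamic range is at most $r+2\le\kappa$. By Claim 2, the offline cost is at most $B$. By Claim 1, the required space is

$$\Omega(br)=\Omega\big(\min\{\kappa B,\sqrt{mB}\}\big).\qquad∎$$
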